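# Multistep Composite Schemes for Minimization Problems with Active Constraints of Generalized Mixed Equilibria and Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng, Postolache, Wen and Yao proved strong convergence of a multistep scheme, assuming that the iterates are weakly asymptotically regular and that the constraints do not raise the minimum of the objective. We separate the gradient step $\lambda_n$ from the weight $s_n$ and replace both assumptions by solvability of the constrained problem. If $s_n\to0$ and $\sum s_n=\infty$, the scheme converges strongly to the selected constrained minimizer whenever $\lambda_n/s_n\to\infty$ slowly enough. The admissible range depends on a modulus of the problem, and it is exact for power weights and nonincreasing steps. On a bounded domain, we characterize the feasible sets for which a continuous method that solves the linearly regular problems can converge however the set is described. One fixed choice of parameters covers all these sets. On such a domain, a discontinuous variant also covers every feasible set with an interior point, without an error bound. No deterministic method based on resolvent evaluations solves all problems, even in $\mathbf R^3$.

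**Keywords:** composite iterative scheme; hierarchical minimization; variational inclusion; generalized mixed equilibrium problem; strong convergence

**MSC:** 47H09; 47J20; 47J25; 90C25

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We deal with two kinds of constraints, each involving an operator $B:C\to H$. Given a bifunction $\Theta$ and a function $\varphi$, the generalized mixed equilibrium problem asks for $x\in C$ with

$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$

Given a maximal monotone operator $R$, the variational inclusion asks for $x\in C$ with

$$0\in Bx+Rx.\tag{2}$$

Let $K$ be the set of common solutions of finitely many problems of types (1) and (2). For a smooth convex function $f$, consider

$$\min_{x\in K}f(x).\tag{3}$$

We write $\Omega^*$ for the solution set of (3), and $\Xi$ for the set of minimizers of $f$ over all of $C$. A strongly positive operator $A$ and a nonexpansive mapping $V$ select a point $\tilde x\in\Omega^*$ through

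$$\langle(A-V)\tilde x,p-\tilde x\rangle\ge0,\quad\forall p\in\Omega^*.\tag{4}$$

In [1], building on [2,3], Ceng, Postolache, Wen and Yao studied the scheme

$$\begin{cases}v_n=W_nx_n,\\ y_n=\alpha_n\gamma T_nv_n+(I-\alpha_n\mu F)Vx_n,\\ x_{n+1}=P_C[(I-s_nA)T_nv_n+s_ny_n].\end{cases}\tag{5}$$

Here $W_n$ performs one forward-backward step for each constraint, and $T_n$ is determined by

$$P_C(I-\lambda_n\nabla f)=\theta_nI+(1-\theta_n)T_n,\qquad\theta_n=\frac{2-\lambda_nL}{4},\tag{6}$$

where $L$ is a Lipschitz constant of $\nabla f$. They take $s_n=\theta_n\to0$, $\sum s_n=\infty$ and $\alpha_n\to0$. Their main result [1, Theorem 3] gives $x_n\to\tilde x$ provided that

$$K\cap\Xi\ne\emptyset\quad\text{and}\quad x_{n+1}-x_n\rightharpoonup0.\tag{7}$$

The first condition means that the constraints are inactive. It excludes even the minimization of $x^2$ on $C=\mathbf R$ subject to $x\ge1$. When it holds, $\Omega^*=K\cap\Xi$ is a common fixed point set, and the theory of the hybrid steepest descent method is available [4,5].

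With active constraints, (3)–(4) is a problem with three levels. In finite dimensions, Yamada and Ogura [6] and Cabot [7] gave conditions under which the distance of the iterates to the solution set of a problem such as (3) tends to zero. Maingé and Moudafi [8] and Marino and Xu [9] treated three levels for a single nonexpansive mapping, using error bounds for the distance to its fixed point set and restrictions on the variation of the parameters. In [10], Iiduka imposed a hypothesis on the iterates instead. Attouch, Czarnecki and Peypouquet [11] analyzed penalty schemes under a summability condition on the conjugate of the penalty function. Zhang et al. [12] showed that zero-respecting first-order methods cannot approximate the optimal value of convex bilevel problems in a uniformly bounded number of steps. This leaves open whether some method converges on every problem.

In this paper we drop the relation $s_n=\theta_n$ and determine how far (7) can be removed.

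- Whenever (3) is solvable, the problem has a modulus $\omega$ with $\omega(0+)=0$. Scheme (5) converges strongly to $\tilde x$ if $s_n=o(\lambda_n\theta_n)$ and $\lambda_n\omega(\sqrt{s_n})=o(s_n)$. This is part of Theorem 1, which also contains [1, Theorem 3].
- For every $\omega$, both conditions are necessary for convergence on all problems with that modulus, when the weights are powers of $n+1$ and the steps are nonincreasing (Theorem 2).
- For bounded $C$, a fixed choice of parameters works for every description of $K$ exactly when the constraints are inactive or (3) is well posed. No continuous method that solves the linearly regular problems covers another $K$ (Theorem 3).
- For bounded $C$, a discontinuous modification also covers every $K$ with an interior point (Theorem 4). For full-dimensional $C\subset\mathbf R^d$, no deterministic resolvent method that solves the problems with a unique solution covers any further $K$ of dimension at most $d-2$ (Theorem 5).

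The use of two vanishing parameters follows [8–10], and the idea of examining only the indices without progress comes from Maingé [13]. The modified step is borrowed from finitely convergent feasibility methods [14,15]. Theorem 5 uses a resisting oracle in the sense of Nemirovsky and Yudin [16]. Convex hulls of alternating points were used to produce oscillation, for a different question, in [17].

## 2. Preliminaries

An operator $B:C\to H$ is $\eta$-inverse strongly monotone ($\eta$-ism) if $\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2$ on $C$. We write $N_C$ for the normal cone operator. We use standard facts on projections and averaged mappings from [19], including the demiclosedness principle: if $S:C\to C$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.

In (2), we assume that the domain of $R$ lies in $C$, and we put $J_r=(I+rR)^{-1}$.

In (1), we assume that $\Theta(x,y)+\Theta(y,x)\le0$, that $\varphi$ is proper, and that for all $x\in H$ and $r>0$ some $z\in C\cap\operatorname{dom}\varphi$ satisfies

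$$\Theta(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle z-x,y-z\rangle\ge0,\quad\forall y\in C.$$

These properties hold under the hypotheses of [1]; see [18] and [1, Proposition 2]. We then put $J_rx=z$.

In both cases monotonicity gives

$$\Big\langle\frac{x-J_rx}{r}-\frac{x'-J_{r'}x'}{r'},\,J_rx-J_{r'}x'\Big\rangle\ge0.\tag{8}$$

Thus $J_r:H\to C$ is single-valued and firmly nonexpansive. The solutions of the constraint are the fixed points of $S_r=J_r(I-rB)$.

**Lemma 1.** *Let $B$ be $\eta$-ism, $0<r\le r'<2\eta$, $x\in C$ and $p\in\operatorname{Fix}(S_r)$. Then $S_r$ is nonexpansive, and*

$$\|S_rx-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2\eta}\Big)\|x-S_rx\|^2,\qquad\|x-S_rx\|\le\|x-S_{r'}x\|.$$

**Proof.** These facts are standard. Both factors of $S_r$ are nonexpansive. Put $g=x-S_rx$ and $b=r(Bx-Bp)$. Firm nonexpansiveness gives

$$\|x-p\|^2-\|S_rx-p\|^2\ge\frac{2\eta-r}{r}\|b\|^2+\|g-b\|^2\ge\frac{2\eta-r}{2\eta}\|g\|^2.$$

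With $g'=x-S_{r'}x$, inequality (8) and the Cauchy–Schwarz inequality yield $(\|g\|/r-\|g'\|/r')(\|g\|-\|g'\|)\le0$. This excludes $\|g\|>\|g'\|$. □

Let $f$ be convex and differentiable on $C$, with $\nabla f$ being $\frac1L$-ism. This is the property of $\nabla f$ used in [1]. It holds for every convex $f:H\to\mathbf R$ with an $L$-Lipschitz gradient. Put

$$D(z,p)=f(z)-f(p)-\langle\nabla f(p),z-p\rangle\ge0.$$

For $0<\lambda<2/L$ and $\theta=(2-\lambda L)/4$, the mapping $P_C(I-\lambda\nabla f)$ is $(1-\theta)$-averaged. It therefore equals $\theta I+(1-\theta)T$ with $T$ nonexpansive.

**Lemma 2.** *Let $v,p\in C$ and $z=P_C(v-\lambda\nabla f(v))$. Then*

$$\|Tv-p\|^2\le\|v-p\|^2-\frac{\lambda}{1-\theta}\Big[2\langle\nabla f(p),z-p\rangle+\theta D(z,p)+\frac{\theta L}4\|v-z\|^2\Big].$$

**Proof.** Put $g=v-z$, so that $Tv=v-g/(1-\theta)$. The projection inequality gives $\langle g,z-p\rangle\ge\lambda\langle\nabla f(v),z-p\rangle$. Hence

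$$\begin{aligned}(1-\theta)\big(\|v-p\|^2-\|Tv-p\|^2\big)&=2\langle g,z-p\rangle+\frac{\lambda L}{2(1-\theta)}\|g\|^2\\&\ge\lambda\Big[2\langle\nabla f(p),z-p\rangle+2\Pi+\frac{L(1+\theta)}2\|g\|^2\Big],\end{aligned}$$

where $\Pi=\langle\nabla f(v)-\nabla f(p),z-p\rangle$. Inverse strong monotonicity gives $\Pi\ge-\frac L4\|g\|^2$. Convexity and the descent lemma give $\Pi\ge D(z,p)-\frac L2\|g\|^2$. Averaging these bounds with weights $1-\theta/2$ and $\theta/2$, we get

$$2\Pi\ge\theta D(z,p)-\tfrac L2\big(1+\tfrac\theta2\big)\|g\|^2,$$

and the claim follows. □

**Lemma 3.** *If $\{q_j\}\subset C$ is bounded and $D(q_j,p)\to0$, then $\nabla f(q_j)\to\nabla f(p)$.*

**Proof.** Fix $t\in(0,1)$ and put $q_j'=p+t(q_j-p)$. Since $D(\cdot,p)$ is convex and nonnegative,

$$D(q_j,p)\ge\langle\nabla f(q_j')-\nabla f(p),q_j-q_j'\rangle\ge\frac{1-t}{tL}\|\nabla f(q_j')-\nabla f(p)\|^2.$$

Thus $\limsup\|\nabla f(q_j)-\nabla f(p)\|\le L(1-t)\sup\|q_j-p\|$. Let $t\to1$. □

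**Lemma 4.** *Let $e_n\ge0$, $\sigma_n\in[0,1]$ and $\sum\sigma_n=\infty$. Suppose that the set of indices with $e_{n+1}\ge(1-\sigma_n)e_n$ is finite, or that $e_{n+1}\to0$ along it. Then $e_n\to0$.*

**Proof.** For each $r>0$, eventually $e_{n+1}\le\max\{r,(1-\sigma_n)e_n\}$. Hence $\limsup e_n\le r$. □

## 3. Main Results

The following assumptions remain in force.

- There are $m$ constraints of type (1) or (2), with $\eta_i$-ism operators $B_i$ and forward-backward mappings $S_{i,r}$. The parameters satisfy $r_{i,n}\in[\underline r_i,\bar r_i]\subset(0,2\eta_i)$.
- The function $f$ is as in Section 2, and $\Omega^*\neq\emptyset$.
- The operator $A$ is bounded and linear, with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for some $\bar\gamma>1$.
- The mapping $V:C\to H$ is nonexpansive, $F$ is Lipschitzian on $V(C)$, and $\mu,\gamma\ge0$.
- $\lambda_n\in(0,2/L)$, $s_n\in(0,\frac12)$ and $\alpha_n\in[0,1]$, with $\alpha_n\to0$, $s_n\to0$ and $\sum s_n=\infty$.

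Since $A-V$ is Lipschitzian and strongly monotone, (4) has a unique solution $\tilde x$.

Let $\varepsilon_n\ge0$ satisfy $\varepsilon_n^2=o(s_n)$. Writing $S=S_{i,r_{i,n}}$, define

$$U_{i,n}x=P_C\Big(Sx-\varepsilon_n\frac{x-Sx}{\|x-Sx\|}\Big)\ \text{ if }Sx\ne x,\qquad U_{i,n}x=x\ \text{ otherwise}.\tag{9}$$

We use (5) with $W_n=U_{m,n}\cdots U_{1,n}$, and abbreviate it as $x_{n+1}=\Psi_nx_n$. For $\varepsilon_n\equiv0$ we speak of the *plain scheme*. This is the scheme of [1], with $s_n$ and $\lambda_n$ chosen independently.

Set

$$u=(V-A)\tilde x,\qquad\ell(x)=\langle\nabla f(\tilde x),x-\tilde x\rangle,\qquad\operatorname{res}(x)=\sum_{i=1}^m\|x-S_{i,\underline r_i}x\|.$$

Then $\ell\ge0$ on $K$, and $f-f(\tilde x)=\ell+D(\cdot,\tilde x)$. The conditions $K\cap\Xi\ne\emptyset$, $\tilde x\in\Xi$, and $\ell\ge0$ on $C$ are equivalent. By demiclosedness, every weak cluster point of a sequence with vanishing residuals lies in $K$.

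**Definition 1.** *A modulus is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. The problem admits $\omega$ if there are $c,\delta>0$ such that*

$$-\ell(x)\le c\,\omega(\operatorname{res}(x))\tag{10}$$

*for all $x\in C$ with $\|x-\tilde x\|\le\delta$.*

Inequality (10) controls only one linear functional. It follows from the error bound $\operatorname{dist}(x,K)\le c'\omega(\operatorname{res}(x))$, because $-\ell(x)\le\|\nabla f(\tilde x)\|\operatorname{dist}(x,K)$.

**Definition 2.** *Problem (3) is well posed if $q_j\to\tilde x$ for every bounded sequence $\{q_j\}\subset C$ whose weak cluster points lie in $K$ and which satisfies $\limsup f(q_j)\le\min_Kf$.*

This property depends only on $C$, $f$ and $K$. In finite dimensions it means that (3) has exactly one solution.

**Proposition 1.** *Every problem admits a modulus. It admits $\omega\equiv0$ if and only if $K\cap\Xi\ne\emptyset$.*

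**Proof.** Let

$$\omega_0(t)=\sup\{-\ell(x):x\in C,\ \|x-\tilde x\|\le1,\ \operatorname{res}(x)\le t\}.$$

This function is nonnegative and bounded. Weak compactness, demiclosedness and $\ell|_K\ge0$ give $\omega_0(0+)=0$. So for each $a>0$, some function $a+bt$ with $b\ge0$ majorizes $\omega_0$. The infimum of all these majorants is the required modulus.

Finally, $\ell\ge0$ on a neighborhood of $\tilde x$ in $C$ if and only if $\ell\ge0$ on $C$, by convexity. □

Put $\kappa=\min_i(1-\bar r_i/(2\eta_i))$. Fix $\beta>0$ with $1+2\beta<\bar\gamma$, and let $c_n=1-(1+2\beta)s_n$. For a step of index $n$ started at $\xi\in C$, write

$$\xi^0=\xi,\quad\xi^i=U_{i,n}\xi^{i-1},\quad v=\xi^m,\quad z=P_C(v-\lambda_n\nabla f(v)),\quad\xi^+=\Psi_n\xi,$$

$$d=\sum_{i=1}^m\|\xi^{i-1}-S_{i,r_{i,n}}\xi^{i-1}\|^2,$$

$$E(p)=\frac\kappa2d+\frac{\lambda_n}{1-\theta_n}\Big[2\langle\nabla f(p),z-p\rangle+\theta_nD(z,p)+\frac{\theta_nL}4\|v-z\|^2\Big].$$

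**Proposition 2.** *The following hold as $n\to\infty$, uniformly for $\xi\in C$ and $p\in K$ in bounded sets.*

*(i) $\|v-\xi\|+\operatorname{res}(\xi)=O(\sqrt d+\varepsilon_n)$, $\ \|z-v\|=O(\lambda_n)$, and $\|\xi^+-z\|\le2\theta_n\|v-z\|+O(s_n)$.*

*(ii) If $K$ contains the closed ball of radius $\rho\ge0$ about $p$, then*

$$\begin{aligned}\|\xi^+-p\|^2\le{}&(1-2\beta s_n)\|\xi-p\|^2-c_n\big[E(p)+2\rho\varepsilon_n\mathbf 1_{\xi\notin K}\big]\\&+2s_n\langle(V-A)p,\xi^+-p\rangle+o(s_n).\end{aligned}\tag{11}$$

*(iii) For the plain scheme and large $n$, $\Psi_n$ is $(1-\beta s_n)$-Lipschitzian on all of $C$.*

**Proof.** (i) We have $\|\xi^i-\xi^{i-1}\|\le\sqrt d+\varepsilon_n$. By Lemma 1, $\|\xi-S_{i,\underline r_i}\xi\|\le\sqrt d+2\|\xi-\xi^{i-1}\|$. This gives the first estimate. The others follow from $v,z\in C$ and $T_nv-z=\frac{\theta_n}{1-\theta_n}(z-v)$.

(ii) Let $S=S_{i,r_{i,n}}$, $e=\|x-Sx\|>0$ and $h=(x-Sx)/e$. The point $p+\rho h$ is fixed by $S$, so it is no farther from $Sx$ than from $x$. Equivalently, $\langle h,Sx-p\rangle\ge\rho-e/2$. By Lemma 1,

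$$\begin{aligned}\|U_{i,n}x-p\|^2&\le\|x-p\|^2-\kappa e^2-2\rho\varepsilon_n+\varepsilon_ne+\varepsilon_n^2\\&\le\|x-p\|^2-\tfrac\kappa2e^2-2\rho\varepsilon_n+O(\varepsilon_n^2).\end{aligned}$$

If $\xi\notin K$, at least one inner step has $e>0$. Summing over the inner steps and applying Lemma 2, we obtain

$$\|T_nv-p\|^2\le\|\xi-p\|^2-E(p)-2\rho\varepsilon_n\mathbf 1_{\xi\notin K}+o(s_n).\tag{12}$$

For large $n$ we have $\|I-s_nA\|^2\le1-2\bar\gamma s_n+s_n^2\|A\|^2\le c_n^2$. Also,

$$\xi^+=P_C[p+b+s_n(V-A)p+o(s_n)],\qquad b=(I-s_nA)(T_nv-p)+s_n(V\xi-Vp).$$

Firm nonexpansiveness of $P_C$ gives

$$\|\xi^+-p\|^2\le\|b\|^2+2s_n\langle(V-A)p,\xi^+-p\rangle+o(s_n).$$

Since $c_n+s_n\le1$, we have $\|b\|^2\le c_n\|T_nv-p\|^2+s_n\|\xi-p\|^2$. Now (12) yields (11).

(iii) The mappings $W_n$ and $T_n$ are nonexpansive. So $\Psi_n$ has Lipschitz constant at most $c_n+s_n+O(s_n\alpha_n)$. □

Next, let $n$ run through an infinite set of indices, and let $\{\xi_n\}\subset C$ be bounded. Denote by $v_n,z_n,d_n,\xi_n^+$ and $E_n=E(\tilde x)$ the quantities attached to step $n$ started at $\xi_n$. If

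$$\|\xi_n^+-\tilde x\|^2\ge(1-\beta s_n)\|\xi_n-\tilde x\|^2,\tag{13}$$

then (11), with $p=\tilde x$ and $\rho=0$, gives

$$\beta s_n\|\xi_n-\tilde x\|^2+c_nE_n\le2s_n\langle u,\xi_n^+-\tilde x\rangle+o(s_n).\tag{14}$$

**Proposition 3.** *Suppose that (14) holds. Then $\xi_n\to\tilde x$ and $\xi_n^+\to\tilde x$ in each of the following cases.*

*(a) $s_n=o(\lambda_n\theta_n)$, and either $\tilde x\in\Xi$, or the points $\xi_n$ satisfy (10) for a nonzero modulus with $\lambda_n\omega(\sqrt{s_n})=o(s_n)$.*

*(b) Problem (3) is well posed, $\lambda_n\to0$ and $s_n=o(\lambda_n)$.*

*(c) $\tilde x\in\Xi$, $\liminf\lambda_n>0$, $\xi_n^+-\xi_n\rightharpoonup0$, and (13) holds.*

**Proof.** (a) We first show that

$$\lambda_n\ell(z_n)\ge-o(s_n+d_n).\tag{15}$$

This is clear if $\tilde x\in\Xi$. Otherwise concavity gives $\omega(t)\ge t\,\omega(1)$ on $[0,1]$, and hence $\lambda_n=o(\sqrt{s_n})$. It also gives $\omega(t)\le\omega(\sqrt{s_n})(1+t/\sqrt{s_n})$ for all $t\geq 0$. By Proposition 2(i), both $\operatorname{res}(\xi_n)$ and $\|z_n-\xi_n\|$ are $O(\sqrt{d_n}+\sqrt{s_n})$. Therefore

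$$-\lambda_n\ell(z_n)\le c\lambda_n\omega(\operatorname{res}(\xi_n))+O(\lambda_n\|z_n-\xi_n\|)=o\big(s_n+\sqrt{s_nd_n}\big),$$

which proves (15).

By (14), $E_n\le O(s_n)$. Together with (15), this gives $d_n=O(s_n)$, $E_n\ge-o(s_n)$, and

$$\lambda_n|\ell(z_n)|+\lambda_n\theta_n\big(D(z_n,\tilde x)+\|v_n-z_n\|^2\big)=O(s_n).$$

Consequently $f(z_n)\to f(\tilde x)$, $\operatorname{res}(\xi_n)\to0$, and the mutual distances of $\xi_n,v_n,z_n,\xi_n^+$ tend to zero. As $f$ is weakly lower semicontinuous, every weak cluster point of $\{\xi_n^+\}$ lies in $\Omega^*$. By (4), $\limsup\langle u,\xi_n^+-\tilde x\rangle\le0$. Dividing (14) by $s_n$ gives $\xi_n\to\tilde x$.

(b) Here (14) gives $d_n=O(\lambda_n)$. So $z_n-\xi_n\to0$, the weak cluster points of $\{z_n\}$ lie in $K$, and $\liminf\ell(z_n)\ge0$. Dividing (14) by $\lambda_n$ gives

$$\limsup\,[2\ell(z_n)+\theta_nD(z_n,\tilde x)]\le0.$$

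Since $\theta_n\to\frac12$, it follows that $f(z_n)\to f(\tilde x)$. Well-posedness yields $z_n\to\tilde x$, and hence $\xi_n\to\tilde x$.

(c) All terms of $E_n$ are nonnegative, so $d_n+\theta_n\|v_n-z_n\|^2=O(s_n)$. Thus $v_n-\xi_n\to0$ and $\xi_n^+-z_n\to0$.

Take a subsequence with $\xi_n\rightharpoonup q$ and $\lambda_n\to\lambda\in(0,2/L]$. Then $q\in K$ and $\xi_n^+\rightharpoonup q$. The mapping $G=P_C(I-\lambda\nabla f)$ is nonexpansive, and $\xi_n^+-G\xi_n\to0$. Hence

$$\|\xi_n^+-q\|^2+\|q-Gq\|^2=\|\xi_n^+-Gq\|^2+o(1)\le\|\xi_n-q\|^2+o(1).$$

On the other hand, (13) and $\xi_n^+-\xi_n\rightharpoonup0$ give $\|\xi_n^+-q\|^2\ge\|\xi_n-q\|^2-o(1)$. So $Gq=q$, and $q\in K\cap\Xi=\Omega^*$. As in (a), inequality (14) now gives $\xi_n\to\tilde x$.

In all three cases $\liminf E_n\ge0$, so (11) also gives $\xi_n^+\to\tilde x$. □

**Theorem 1.** *For every $x_0\in C$, the plain scheme converges strongly to $\tilde x$ in each of the following cases.*

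*(i) The problem admits a modulus $\omega$ such that*

$$s_n=o(\lambda_n\theta_n)\quad\text{and}\quad\lambda_n\,\omega(\sqrt{s_n})=o(s_n).\tag{16}$$

*(ii) Problem (3) is well posed, $\lambda_n\to0$ and $s_n=o(\lambda_n)$.*

*(iii) Condition (7) holds and $\liminf\lambda_n>0$.*

**Proof.** Consider first (i) and (ii). Let $r>0$, with $r\le\delta$ in case (i), and put $C_r=\{x\in C:\|x-\tilde x\|\le r\}$.

We claim that $\Psi_n(C_r)\subset C_r$ for large $n$. Otherwise there are, for infinitely many $n$, points $\xi_n\in C_r$ with $\|\xi_n^+-\tilde x\|>r$. They satisfy (13), and Proposition 3(a) or (b) gives a contradiction.

By Proposition 2(iii), it follows that

$$\operatorname{dist}(x_{n+1},C_r)\le(1-\beta s_n)\operatorname{dist}(x_n,C_r)$$

for large $n$. Hence $\limsup\|x_n-\tilde x\|\le r$, and $r$ is arbitrarily small.

In case (iii) we have $T_nW_n\tilde x=\tilde x$, so $\|\Psi_n\tilde x-\tilde x\|=O(s_n)$. By Proposition 2(iii), $\{x_n\}$ is bounded. Apply Proposition 3(c) to $\xi_n=x_n$ along the indices satisfying (13), and conclude by Lemma 4. □

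**Remark 1.** Case (iii) with $s_n=\theta_n$ contains [1, Theorem 3]. We have not used $\bar\gamma<2$, the strong monotonicity of $F$, the upper bounds on $\mu$ and $\gamma$, or the convergence of $r_{i,n}$. Cases (i) and (ii) impose nothing on the iterates or on the variation of the parameters.

**Corollary 1.** *(i) For every problem and every $\{s_n\}$ satisfying the standing assumptions, there are numbers $\Lambda_n\to\infty$, depending on both, with the following property. The plain scheme converges strongly to $\tilde x$ whenever $\lambda_n/s_n\to\infty$ and $\lambda_n/s_n\le\Lambda_n$.*

*(ii) With the choice*

$$\lambda_n=L^{-1}s_n\ln(1/s_n),\tag{17}$$

*the plain scheme converges strongly to $\tilde x$ if $K\cap\Xi\neq\emptyset$, if (3) is well posed, or if the problem admits $\omega(t)=t^\nu$ for some $\nu\in(0,1]$. The last condition holds whenever $H=\mathbf R^d$ and the mappings $S_{i,\underline r_i}$ are semialgebraic.*

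**Proof.** (i) By Proposition 1, the problem admits a modulus, and we may assume $\omega(t)\ge t$. Take $\Lambda_n=\omega(\sqrt{s_n})^{-1/2}$. Then $\lambda_n\le s_n^{3/4}\to0$, and (16) holds.

(ii) Only the last sentence needs proof. On a compact ball intersected with $C$, the functions $\operatorname{dist}(\cdot,K)$ and $\operatorname{res}$ are continuous and semialgebraic, and they have the same zeros. The Łojasiewicz inequality [20, Corollary 2.6.7] then gives $\operatorname{dist}(\cdot,K)^k\le c\operatorname{res}$ there, for some $k\ge1$ and $c>0$. □

We now show that neither part of (16) can be weakened.

**Theorem 2.** *Fix $L>0$ and a modulus $\omega$. Let $s_n=\sigma(n+1)^{-a}$ with $0<\sigma<\frac12$ and $0<a\le1$, and let $\{\lambda_n\}\subset(0,2/L)$ be nonincreasing. The plain scheme converges strongly to $\tilde x$ for all remaining data admitting $\omega$ if and only if (16) holds.*

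**Proof.** Sufficiency is Theorem 1(i). For necessity, note that $\theta_n\ge\theta_0>0$. We take $A=\frac32I$ and $\alpha_n=0$ in all examples.

Given $n_k\to\infty$, consider the integer intervals

$$I_k^-=[n_k-\tfrac12n_k^a,\,n_k],\qquad I_k^+=[n_k,\,n_k+n_k^a].$$

For large $k$, the ratio $s_n/s_{n_k}$ on these intervals, and the sum of $s_n$ over each of them, lie between positive constants.

**Step 1.** Suppose that $\lambda_{n_k}=O(s_{n_k})$ along some subsequence. Take $K=C=\mathbf R$, $f(x)=Lx^2/2$ and $V\equiv1$. Then $\tilde x=0$, every modulus is admitted, and

$$x_{n+1}=(1-\tfrac32s_n)\Big(1-\frac{\lambda_nL}{1-\theta_n}\Big)x_n+s_n.$$

If $x_n\to0$, then $x_{n+1}-x_n=s_n(1+o(1))$ on $I_k^+$. Summing over $I_k^+$ gives a contradiction.

In the remaining steps, suppose that $\lambda_{n_k}\omega(\sqrt{s_{n_k}})\ge c_0s_{n_k}$ for some $c_0>0$. By concavity, $\omega(t)/t$ either tends to infinity as $t\to0$ or is bounded.

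**Step 2.** Let $\omega(t)/t\to\infty$, and put $t_k=\sqrt{s_{n_k}}$. Passing to a subsequence, we may assume

$$\omega(t_{k+1})\le\tfrac12\omega(t_k),\qquad\omega(t_{k+1})/t_{k+1}\ge2\omega(t_k)/t_k.$$

Let $C=H$ have an orthonormal basis $\{e_k,e_k'\}_{k\ge1}$. Let $K_1$ be the closed span of the vectors $\sqrt{1-t_k^2}\,e_k+t_ke_k'$, and $K_2$ the closed span of the $e_k$. Take the constraints $0\in N_{K_i}x$ for $i=1,2$, and

$$f(x)=-\sum_k\omega(t_k)\langle x,e_k\rangle,\qquad V=0,\qquad x_0=0.$$

Then $K=\{0\}$ and $W_n=P_{K_2}P_{K_1}$.

For $\|x\|\le1$, put

$$t=\Big(\sum_kt_k^2\langle x,e_k\rangle^2\Big)^{1/2}=\operatorname{dist}(P_{K_2}x,K_1)\le\operatorname{res}(x).$$

If $t=0$, then $\ell(x)=0$. Otherwise

$$-\ell(x)\le\sum_{t_k\le t}\omega(t_k)+t\sum_{t_k>t}\frac{\omega(t_k)}{t_k}\le4\omega(t).$$

So the problem admits $\omega$.

The iterates stay in $K_2$. For fixed $k$, the coordinates $\zeta_n=\langle x_n,e_k\rangle$ are nonnegative and satisfy

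$$\zeta_{n+1}=(1-\tfrac32s_n)\Big[(1-t_k^2)\zeta_n+\frac{\lambda_n\omega(t_k)}{1-\theta_n}\Big].$$

On $I_k^-$ this gives $\zeta_{n+1}\ge(1-c't_k^2)\zeta_n+c''t_k^2$, with $c',c''>0$ independent of $k$. The length of $I_k^-$ is of order $t_k^{-2}$. Hence $\liminf_k\|x_{n_k+1}\|>0$.

**Step 3.** Let $\omega(t)/t$ be bounded. Then $\lambda_n^2/s_n$ is bounded away from zero on the intervals $I_k^-$. On $C=[1,3]\times[0,1]$, put

$$\psi(\chi,\zeta)=\frac{\zeta^2}{2\chi},\qquad f(\chi,\zeta)=-\zeta,\qquad V\equiv(3,0).$$

The Hessian of $\psi$ lies between $0$ and $2I$, so $\nabla\psi$ is $\frac12$-ism. Take the single constraint $0\in\nabla\psi(x)+N_Cx$, with parameter $r=\frac12$. Then $K=[1,3]\times\{0\}$, $\tilde x=(2,0)$, and $-\ell(x)=\zeta\le6\operatorname{res}(x)$. Since $\omega\not\equiv0$, the problem admits $\omega$.

The iterates $x_n=(\chi_n,\zeta_n)$ satisfy $\zeta_{n+1}\ge\frac14\min\{\lambda_n,1\}$. Suppose that $x_n\to(2,0)$. Then, for large $n$, we have $\zeta_n\ge\lambda_n/4$ and

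$$\chi_{n+1}=(1-\tfrac32s_n)\Big(\chi_n+\frac{\zeta_n^2}{4\chi_n^2}\Big)+3s_n\ge\chi_n+c'\lambda_n^2-o(s_n)$$

with $c'>0$. Summing over $I_k^-$ gives a contradiction. □

The modulus depends on the operators that describe $K$. We next ask when this dependence can be avoided, by our scheme or by any other.

Let $C$ be bounded, and let $\mathcal B$ be the set of $1$-ism operators $B:C\to H$, with the metric of uniform convergence. Each $B\in\mathcal B$ defines the constraint $0\in Bx+N_Cx$, with solution set $K_B$. We call $B$ *linearly regular* if $\operatorname{dist}(x,K_B)\le c\|x-P_C(x-Bx)\|$ on $C$ for some $c$. A *continuous method* is any sequence of continuous mappings $X_n:\mathcal B\to H$. It may depend on $C$ and $f$ in an arbitrary way.

**Theorem 3.** *Let $C$ be bounded, and let $K\subset C$ be nonempty, closed and convex. The following are equivalent.*

*(a) Either $K\cap\Xi\ne\emptyset$ or (3) is well posed.*

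*(b) The plain scheme with (17) converges strongly to $\tilde x$ for every system of constraints with feasible set $K$.*

*(c) There is a continuous method such that $X_n(B)$ converges strongly to a minimizer of $f$ over $K_B$ whenever $B$ is linearly regular or $K_B=K$.*

**Proof.** Corollary 1(ii) shows that (a) implies (b). If (b) holds, the plain scheme with $r_{1,n}=1$ is a method as in (c). Indeed, its iterates depend continuously on $B$, and linearly regular problems admit $\omega(t)=t$. We now assume that (a) fails and show that (c) fails.

**Step 1.** We construct sets decreasing to $K$ whose minimizers oscillate.

Since $\tilde x\notin\Xi$, there is $w\in C$ with $\ell(w)=-a<0$. Since (3) is not well posed, there is a sequence $\{q_j\}$ as in Definition 2 with $\inf\|q_j-\tilde x\|>0$. As $\liminf\ell(q_j)\ge0$, both $\ell(q_j)$ and $D(q_j,\tilde x)$ tend to zero.

Put $\tau_j=1/j!$. Pass to a subsequence with $|\ell(q_j)|+D(q_j,\tilde x)=o(\tau_j)$, and then replace its odd terms by $\tilde x$. The resulting sequence $\{q_j\}$ does not converge.

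Let $p_j=q_j+\tau_j(w-q_j)\in C$. Lemma 3 and the descent lemma give

$$\ell(p_j)=-a\tau_j+o(\tau_j),\qquad D(p_j,\tilde x)=o(\tau_j).$$

Define $Q_k=\overline{\operatorname{conv}}(K\cup\{p_j:j\ge k\})$. The weak cluster points of $\{p_j\}$ lie in $K$, so strict separation gives $\bigcap_kQ_k=K$.

Any minimizer $x$ of $f$ over $Q_k$ has the form $(1-t)p_k+tz$, with $t\in[0,1]$ and $z\in Q_{k+1}$. Since $\inf_{Q_{k+1}}\ell\ge-o(\tau_k)$, we have

$$-(1-t)a\tau_k-o(\tau_k)\le\ell(x)\le f(x)-f(\tilde x)\le f(p_k)-f(\tilde x)=-a\tau_k+o(\tau_k).$$

Thus $t=o(1)$, and all minimizers over $Q_k$ lie within distance $o(1)$ of $q_k$.

**Step 2.** We construct a description of $K$ on which a given method diverges.

For numbers $0<b_j\le2^{-j}$, put

$$B^{(k)}=\sum_{j\le k}b_j(I-P_{Q_j}),\qquad B=\sum_{j\ge1}b_j(I-P_{Q_j}).$$

These operators belong to $\mathcal B$. The mappings $I-B^{(k)}$ and $I-B$ send $C$ into $C$, so the associated solution sets are the zero sets of the operators.

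For $p\in Q_j$ we have $\langle x-P_{Q_j}x,x-p\rangle\ge\operatorname{dist}(x,Q_j)^2$. Taking $p=\tilde x$ shows that $K_B=K$. Taking $p=P_{Q_k}x$ shows that $\|B^{(k)}x\|\ge b_k\operatorname{dist}(x,Q_k)$. So $B^{(k)}$ is linearly regular, with solution set $Q_k$.

Let $\{X_n\}$ be as in (c). We choose the $b_j$ inductively. Once $b_1,\dots,b_k$ are fixed, take $n_k>n_{k-1}$ such that $X_{n_k}(B^{(k)})$ is within $1/k$ of a minimizer over $Q_k$. By continuity, we can require the tail $\sum_{j>k}b_j$ to be so small that $\|X_{n_k}(B)-X_{n_k}(B^{(k)})\|\le1/k$. Then $X_{n_k}(B)-q_k\to0$, so $\{X_n(B)\}$ diverges. This contradicts (c). □

The normalization in (9) is discontinuous in the data, and this lets it pass the limit set by Theorem 3.

**Theorem 4.** *Let $C$ be bounded. Take $s_n=1/(n+3)$, $\varepsilon_n=s_n^{2/3}$, and $\lambda_n$ as in (17). Then scheme (5) with (9) converges strongly to $\tilde x$ if at least one of the following holds:*

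*(i) $K\cap\Xi\ne\emptyset$;*

*(ii) problem (3) is well posed;*

*(iii) inequality (10) holds on all of $C$, with $\omega(t)=t^\nu$ for some $\nu\in(0,1]$;*

*(iv) $K$ has an interior point.*

**Proof.** In cases (i)–(iii), apply Proposition 3 to $\xi_n=x_n$ along the indices satisfying (13), and use Lemma 4.

In case (iv), let $K$ contain the closed ball of radius $\rho_0>0$ about $w$. Put

$$t_n=s_n^{1/4},\qquad p_n=\tilde x+t_n(w-\tilde x),\qquad e_n=\|x_n-p_n\|^2.$$

By convexity, $K$ contains the ball of radius $\rho_0t_n$ about $p_n$. The parameters satisfy

$$\|p_{n+1}-p_n\|=o(s_n),\qquad\lambda_nt_n=o(s_n),\qquad\lambda_n=o(\varepsilon_nt_n).$$

Suppose that $e_{n+1}\ge(1-\beta s_n)e_n$ for infinitely many $n$, and consider only these indices. Apply (11) with $\xi=x_n$, $p=p_n$ and $\rho=\rho_0t_n$. Its left side equals $e_{n+1}+o(s_n)$. Replacing $p_n$ by $\tilde x$ in the terms that carry a factor $\lambda_n$ or $s_n$ costs $O(\lambda_nt_n)=o(s_n)$. Hence

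$$\beta s_n\|x_n-\tilde x\|^2+c_nE_n+2c_n\rho_0\varepsilon_nt_n\mathbf 1_{x_n\notin K}\le2s_n\langle u,x_{n+1}-\tilde x\rangle+o(s_n).$$

In particular, (14) holds. Since $E_n\ge-O(\lambda_n)$ and $\lambda_n=o(\varepsilon_nt_n)$, the inequality also forces $x_n\in K$ for all large indices under consideration.

These points therefore satisfy (10) with $\omega(t)=t$. Proposition 3(a) gives $x_{n+1}\to\tilde x$, and so $e_{n+1}\to0$, along these indices. Lemma 4 now yields $e_n\to0$ for the whole sequence. As $p_n\to\tilde x$, the proof is finished. □

The scheme does not need to know which of (i)–(iv) holds, nor an interior point of $K$.

Our last result limits discontinuous methods as well. Consider (1) with $\Theta=0$, $B=0$ and a convex Lipschitz function $\varphi$ on $C$. Its solution set is $\arg\min_C\varphi$, and its resolvent is

$$J_r^\varphi x=\arg\min_{z\in C}\Big\{\varphi(z)+\frac1{2r}\|z-x\|^2\Big\}.$$

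At step $j$, a *deterministic resolvent method* produces an approximation $X_j$ and a query $(x,r)\in H\times(0,\infty)$, and it receives the exact value $J_r^\varphi x$. Both $X_j$ and the query may be arbitrary functions of $C$, $f$ and the earlier answers.

**Theorem 5.** *Let $C\subset\mathbf R^d$ be compact with nonempty interior. Let $K\subset C$ be closed and convex, with $\dim K\le d-2$ and $K\cap\Xi=\emptyset$, and suppose that (3) has more than one solution. Consider a deterministic resolvent method that converges to the minimizer of $f$ over $\arg\min_C\varphi$ whenever this minimizer is unique. Then the method diverges for some convex Lipschitz $\varphi$ with $\arg\min_C\varphi=K$.*

**Proof.** **Step 1.** Call a closed ball $Y\subset C$ of positive radius *admissible* if each $y\in Y$ is the only minimizer of $f$ over $\operatorname{conv}(K\cup\{y\})$. We show that every neighborhood of a solution $q$ of (3) contains an admissible ball.

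Choose $w\in\operatorname{int}C$ with $\langle\nabla f(q),w-q\rangle=-a<0$, and put $y_\tau=q+\tau(w-q)$ for small $\tau>0$. Let $(\bar y,\bar t)$ minimize $f(y)+a\tau t/2$ over the convex hull of $K\times\{0\}$ and $(y_\tau,1)$.

On this hull the objective is at least $f(q)-a\tau t/2$. At $(y_\tau,1)$ it equals $f(q)-a\tau/2+O(\tau^2)$. Thus $\bar t=1-O(\tau)$. It follows that $\bar y\in\operatorname{int}C$, and that $\bar y\to q$ as $\tau\to0$. Optimality gives

$$\langle\nabla f(\bar y),z-\bar y\rangle\ge a\tau\bar t/2>0,\quad\forall z\in K.$$

Strict positivity persists when $\bar y$ is replaced by any point of a small ball about it. That ball is admissible.

**Step 2.** We construct $\varphi$ while the method runs.

Fix distinct solutions $q',q''$ of (3), and put $\delta=\|q'-q''\|/4$. Let $\mathbb B$ be the closed unit ball. We maintain a target $q\in\{q',q''\}$, an admissible ball $Y\subset q+\frac\delta2\mathbb B$, and a number $\rho>0$, with arbitrary initial values. When the method produces $X_j$ and a query $(x,r)$, we proceed as follows.

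1. If $\|X_j-q\|<\delta$, switch the target. Replace $Y$ by an admissible ball whose points lie within $\frac12\min\{\delta,\rho\}$ of the new target.

2. Replace $Y$ by a ball inside it of at most half the radius, and decrease $\rho$ to at most half its value. Set $Q_j=\operatorname{conv}(K\cup Y)+\rho\mathbb B$. If $P_Cx\notin K$, make these choices so that $P_Cx\notin Q_j$.

3. Choose $b_j\in(0,1]$ with $b_j(\operatorname{diam}C)^2\le\varphi_i(z_i)$ for every $i<j$ such that $\varphi_i(z_i)>0$. Put $\varphi_j=\max_{i\le j}b_i\operatorname{dist}(\cdot,Q_i)^2$, and answer $z_j=J_r^{\varphi_j}x$.

The choice in item 2 is possible. The affine hull of $K\cup\{P_Cx\}$ has dimension at most $d-1$, so some interior point $y$ of $Y$ lies outside it. Then $P_Cx\notin\operatorname{conv}(K\cup\{y\})$, and we take a small ball about $y$ and a small $\rho$.

The sets $Q_j$ decrease and contain $K$. The function $\varphi=\sup_j\varphi_j$ is convex and Lipschitzian on $C$, and $\arg\min_C\varphi=C\cap\bigcap_jQ_j$.

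**Step 3.** We check that all answers are correct for $\varphi$. Since $\varphi\ge\varphi_j$, it suffices to show that $\varphi(z_j)=\varphi_j(z_j)$.

If $P_Cx\in K$, then $z_j=P_Cx$ and both values vanish. If $P_Cx\notin K$, then $\varphi_j(z_j)>0$. Otherwise $z_j$ would lie in $Q_j$, where $\varphi_j$ is differentiable with zero gradient, and this would force $z_j=P_Cx\notin Q_j$. The choice of the later coefficients now gives $\varphi(z_j)=\varphi_j(z_j)$.

**Step 4.** Suppose that the target is switched only finitely often. Then the balls shrink to a point $y$ with $\|y-q\|\le\delta/2$, and $\arg\min_C\varphi=\operatorname{conv}(K\cup\{y\})$. By admissibility and the hypothesis on the method, $X_j\to y$. This causes another switch, a contradiction.

So there are infinitely many switches, and $\{X_j\}$ diverges. At each switch $Q_j\subset K+\rho\mathbb B$, where $\rho$ has its value from before that step. As $\rho\to0$, we obtain $\arg\min_C\varphi=K$. □

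**Remark 2.** Theorem 5 applies to $C=[-1,1]^3$, $f(x)=x_3$ and $K=[-1,1]\times\{0\}\times\{0\}$. Hence no deterministic resolvent method converges to a solution of (3) on all problems in $\mathbf R^3$, even if the selection (4) is not required. For full-dimensional compact $C\subset\mathbf R^d$, Theorems 4 and 5 treat feasible sets of dimension $d$ and of dimension at most $d-2$. We do not settle dimension $d-1$ for discontinuous methods.
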